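# Private Quasi-Concave Optimization Without Domain Extension: The Role of the Helly Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Known differentially private optimizers for $d$-dimensional quasi-concave functions achieve a $\log^*$ dependence on the domain size by returning points outside the domain. We study the cost of requiring the output to lie in a prescribed finite set $Y\subset\mathbb R^d$.

We show that this cost is governed by the logarithm of the Helly number $h$ of $Y$, which is the number of vertices of its largest empty convex polytope. For the approximated quasi-concave functions of Nissim, Tsfadia and Yan, at the usual VC rate of approximation, $\tilde O(\mathrm{poly}(d,\log h)\cdot\log^*|Y|)$ samples suffice. Conversely, $\Omega(\log h+\log^*|Y|)$ samples are necessary for every $Y$. In fixed dimension, this determines the sample complexity of each domain up to a polynomial.

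As an application, given convex constraints that have a solution in $\{-N,\dots,N\}^d$, we privately find an integer point that violates only $\mathrm{poly}(d)\cdot2^{O(\log^*N)}$ of them. To our knowledge, the previous best bound was $O(d\log N)$.

## 1 Introduction

Many tasks in private data analysis amount to choosing a good candidate from a public list. Let $\mathcal U$ be a domain of records, let $Y$ be a finite set of candidates, and let $Q:\mathcal U^*\times Y\to\mathbb R$ be a score. Given a dataset $S$, we seek $y\in Y$ whose *error* $\max_{y'\in Y}Q(S,y')-Q(S,y)$ is small, subject to the following requirement.

**Definition 1 (Differential privacy [DMNS06]).** Two datasets are *neighbors* if one is obtained from the other by replacing a record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.

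The exponential mechanism [MT07] solves this problem at a cost proportional to $\log|Y|$. One hopes to do much better when $Y\subset\mathbb R^d$ and the score is *quasi-concave*, meaning that
$$Q(S,y)\ge\min_{a\in A}Q(S,a)\qquad\text{for all }A\subseteq Y\text{ and }y\in Y\cap\operatorname{conv}(A).$$
In this introduction we suppress the privacy and confidence parameters.

### 1.1 Existing Results

On the line, Beimel, Nissim and Stemmer [BNS13] optimize any sensitivity-1 quasi-concave score with error $2^{O(\log^*|Y|)}$. Cohen et al. [CLNSS23] showed that the optimal error is $\tilde\Theta(2^{\log^*|Y|})$.

Nissim, Tsfadia and Yan [NTY25] avoid the exponential for *approximated* scores, which are scores that a random subsample estimates uniformly well. They split the data into $\tilde O(\log^*|Y|)$ blocks, maximize the score on each block, and return a private interior point of the maximizers.

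In higher dimension, the algorithms of [BMNS19, KMST20, NTY25] fix one coordinate at a time while the remaining coordinates range over $\mathbb R$. This requires a *domain extension*, called "proper finite domains" in [NTY25], and the output generally leaves the original grid. Later work shares this feature. Karni and Tsfadia [KT26] improve the resulting halfspace learner to $\tilde O(d^{2.5}\log^*|X|)$ examples from a grid $X^d$. Closest to our setting, Afzali, Ashtiani and Smith [AAS26] consider sensitivity-1 quasi-concave scores on an arbitrary finite $Y\subset\mathbb R^d$. They obtain error $\tilde O(d^{1.5}8^{\log^*|Y|})$ with an output in $\operatorname{conv}(Y)$.

A point of $\operatorname{conv}(Y)$ may be useless, for example when the candidates are integer allocations. Restricting the coordinate-wise method to $Y$ does not work. Consider the indicator of the segment from $(0,0)$ to $(2,1)$. Maximizing it over an *integer* second coordinate gives the values $1,0,1$ at first coordinates $0,1,2$, so quasi-concavity is lost. Rounding fails as well, since a point of a thin convex set can be far from all lattice points in that set. This leads to our question.

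> **For which finite sets $Y\subset\mathbb R^d$ can quasi-concave functions be privately optimized, with output in $Y$, at a cost far below $\log|Y|$?**

### 1.2 Our Results

A set $W\subseteq Y$ is a *hole* if its points are in convex position and their convex hull contains no other point of $Y$. Let $h=h(Y)$ be the largest size of a hole. It equals the Helly number of $Y$ (Fact 1).

#### 1.2.1 Private Optimization over a Prescribed Domain

**Theorem 1 (Informal).** For every finite $Y\subset\mathbb R^d$ there is a private algorithm with output in $Y$ and the following guarantee. If the score is quasi-concave and subsamples of size $m$ approximate it within $\alpha$, then $m\cdot\tilde O(d^{5.5}\log^3h\cdot\log^*|Y|)$ records suffice for error $O(\alpha d^2\log h)$.

**Theorem 2 (Informal).** Every sensitivity-1 quasi-concave score can be privately optimized, with output in $Y$, to error $d^{7.5}\log^3h\cdot2^{O(\log^*|Y|)}$.

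Both $\log h$ and $\log^*|Y|$ are needed on every domain. Let $n^*(Y)$ be the sample complexity of reaching constant error for quasi-concave scores that are approximated at the rate of a class of constant VC dimension (Definition 6).

**Theorem 3.** For every finite $Y\subset\mathbb R^d$ with $|Y|\ge2$,
$$\Omega(\log h+\log^*|Y|)\le n^*(Y)\le\tilde O\big(d^{9.5}\log^5h\cdot\log^*|Y|\big).$$

The algorithm rests on the following idea. Suppose that we publish $d+1$ real points from the convex hull of the good candidates. If their simplex contains a point of $Y$, that point is good, and finding it requires no further access to the data.

We construct a private sampler for which this happens with probability $h^{-O(d)}$ on every dataset. It follows a random branch of a privately built partition tree, until any fixed halfspace is unlikely to cut the current cell. The Helly property then forces some point of $Y$ to have Tukey depth at least $1/(2h)$ in the sampler's distribution. We repeat until a simplex contains a candidate. Repetition multiplies $\delta$ by $h^{O(d)}$, which is affordable because the cost is polylogarithmic in $1/\delta$.

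Several ingredients come from earlier work. Our one-dimensional steps use the optimizers of [NTY25, BNS13]. Partitions in which every hyperplane misses a cell go back to Willard [Wil82] and Yao and Yao [YY85]. We obtain ours from a weak form of Forster's radial isotropic position [For02], together with a barycentric spanner [AK08]. The passage from depth to simplices is in the spirit of Bárány's selection lemma [Bár82]. Repeating a private algorithm until it succeeds follows Liu and Talwar [LT19].

#### 1.2.2 Applications

**Integer feasibility.** The Helly number of $\mathbb Z^d$ is $2^d$. Our bounds are polynomial in $\log h$, so for integer points they are polynomial in $d$.

**Theorem 4 (Informal).** Given $n$ convex constraints with a common solution in $\{-N,\dots,N\}^d$, one can privately find a point of this grid that violates at most $\mathrm{poly}(d)\cdot2^{O(\log^*N)}$ of them. For linear constraints, $n\ge\tilde O(\mathrm{poly}(d)\log^*N/\alpha^2)$ suffices to violate at most $\alpha n$.

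**When domain extension is necessary.** Planar domains of the same size can behave very differently.

**Theorem 5.** The following hold for sets of $N^2$ points in the plane.

1. If $Y=[N]^2$, then $n^*(Y)=\tilde\Theta(\log^*N)$.
2. If $Y$ consists of independent uniform points in the unit square, then $n^*(Y)=(\log\log N)^{\Theta(1)}$ with probability $1-o(1)$.
3. If $Y=X^2$ for $X=\{3N^2i+i^2:i\in[N]\}$, then $n^*(Y)=\tilde\Theta(\log N)$.

Thus domain extension can be avoided on the integer grid, but not on the general product domains $X^d$ of [NTY25].

### 1.3 Open Questions

Our bounds match only up to a polynomial, and only when $d$ is at most polynomial in $\log h+\log^*|Y|$. We do not know whether the dependence on $\log h$ can be made linear, or whether $d$ can be removed from the upper bound. The exponents are large and the algorithms are not computationally efficient. An efficient version for integer points in fixed dimension would be of particular interest.

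## 2 Preliminaries

### 2.1 Notations

Throughout, $Y\subset\mathbb R^d$ is finite and public, $|Y|\ge2$, $h=h(Y)\ge2$, and $L=\log^*|Y|+1$. The notation $\tilde O$ hides factors polylogarithmic in its argument, and $C$ denotes a sufficiently large absolute constant.

Halfspaces are closed. A halfspace *splits* a set if it contains some, but not all, of its points. We write $\operatorname{sconv}(B)=\operatorname{conv}(B\cup-B)$, which is empty when $B$ is empty. A score has *sensitivity 1* if $|Q(S,y)-Q(S',y)|\le1$ for all $y$ and all neighbors $S,S'$.

### 2.2 Convexity and Learning Theory

**Fact 1 ([Hof79, Doi73]).** The number $h(Y)$ is the least integer $h$ such that every finite family of convex sets with no common point in $Y$ has a subfamily of at most $h$ sets with no common point in $Y$. If $Y$ is the set of integer points in a box, then $h(Y)\le2^d$.

**Definition 2 (Approximation [NTY25]).** A sub-dataset $S'\subseteq S$ is an *$\alpha$-approximation* if $|Q(S',y)-Q(S,y)|\le\alpha$ for all $y\in Y$. The pair $(S,Q)$ can be *$(\alpha,\beta,m)$-approximated* if, for each $m'$ with $m\le m'\le|S|$, a uniformly random sub-dataset of size $m'$ is an $\alpha$-approximation with probability at least $1-\beta$.

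**Fact 2 ([VC71]).** Let $m_v(\alpha,\beta)=\lceil C(v\log(2v/\alpha)+\log(1/\beta))/\alpha^2\rceil$, and fix a family of sets of VC dimension at most $v$. With probability at least $1-\beta$, a random sub-dataset of size at least $m_v(\alpha,\beta)$ preserves, within $\alpha$, the fraction of records in every set of the family.

**Fact 3 (Nets [HW87, BEHW89]).** Let $\theta\in(0,1/2]$. With probability at least $1/2$, a sample of $\lceil C(d+1)\theta^{-1}\ln(1/\theta)\rceil$ independent points from a distribution on $\mathbb R^d$ meets every halfspace of probability at least $\theta$.

### 2.3 Differential Privacy

Below, $\varepsilon,\delta,\beta\in(0,1)$.

**Fact 4 (Advanced composition [DRV10]).** For $\delta'\in(0,1/4]$, an adaptive composition of $T$ algorithms, each $\big(\varepsilon/(2\sqrt{2T\ln(1/\delta')}),\delta\big)$-differentially private, is $(\varepsilon,T\delta+\delta')$-differentially private.

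**Fact 5 (Exponential mechanism [MT07]).** A sensitivity-1 score on $M$ candidates can be optimized with $(\varepsilon,0)$-differential privacy and error at most $2\ln(M/\beta)/\varepsilon$, with probability at least $1-\beta$.

**Fact 6 (Interior point [CLNSS23, BNSV15]).** Let $Z$ be an ordered set with $\log^*|Z|\le L$. Given at least $CL\log^2(L/(\beta\delta))/\varepsilon$ points of $Z$, an $(\varepsilon,\delta)$-differentially private algorithm finds an element of $Z$ between their minimum and maximum with probability at least $1-\beta$. Conversely, doing so with probability $3/4$ from $n$ points, under $(1/5,1/(50n^2))$-differential privacy, requires $n=\Omega(\log^*|Z|)$.

**Fact 7 ([BNS13]).** On such a set $Z$, a sensitivity-1 quasi-concave score can be optimized with $(\varepsilon,\delta)$-differential privacy and error $O(8^LL\log(L/(\beta\delta))/\varepsilon)$, with probability at least $1-\beta$.

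In [BNS13], Fact 7 has a promise form: if the maximum is at least a value $P$ of the stated order, the output has score at least $P/2$. To obtain the form above, release the maximum with Laplace noise and shift the score by a constant so that its maximum lies in $[P,P+O(\log(2/\beta)/\varepsilon)]$ with probability at least $1-\beta/2$.

## 3 Our Private Optimization Scheme

For the input dataset $S$, write
$$q=Q(S,\cdot),\qquad \mathrm{opt}=\max_Y q,\qquad A_\tau=\{y\in Y:q(y)\ge\tau\}.$$
We will find a point of $Y\cap\operatorname{conv}(A_\tau)$ with $\tau$ close to $\mathrm{opt}$. Quasi-concavity is needed only at the end, to conclude that such a point lies in $A_\tau$.

### 3.1 Monotone Queries

The algorithm accesses the data only through the following interface.

**Definition 3 (Query).** A *query* assigns a set $I(A)$ to each $A\subseteq Y$, such that $I(\emptyset)=\emptyset$, $I(Y)\ne\emptyset$, and $I(A)\subseteq I(B)$ whenever $A\subseteq B$. It is an *interval query* if every nonempty $I(A)$ is a compact interval of $\mathbb R$. It is an *$M$-finite query* if $|I(Y)|\le M$.

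An answer $z\in I(Y)$ is *$\Delta$-accurate* if, for every $\tau$,
$$I(A_\tau)\ne\emptyset\ \Longrightarrow\ z\in I(A_{\tau-\Delta}).$$

**Definition 4 (Solver).** A *solver* receives $S$ and an interval or $M$-finite query $I$, and always returns an element of $I(Y)$. It is *$(\Delta,\beta_0)$-accurate on $S$* if, for each query, its answer is $\Delta$-accurate with probability at least $1-\beta_0$.

**Lemma 1.** Let $\varepsilon_0,\delta_0,\beta_0\in(0,1)$ and $\alpha>0$.

(a) Fix $t\ge C\big(L\log^2\frac{L}{\beta_0\delta_0}+\log\frac M{\beta_0}\big)/\varepsilon_0$ disjoint sets of indices, defining blocks $S_1,\dots,S_t$. There is an $(\varepsilon_0,\delta_0)$-differentially private solver that is $(4\alpha,\beta_0)$-accurate whenever all blocks are $\alpha$-approximations of $S$.

(b) If $Q$ has sensitivity 1, there is an $(\varepsilon_0,\delta_0)$-differentially private solver that is $(\Delta,\beta_0)$-accurate on every $S$, where $\Delta=O\big(8^LL\log\frac{L}{\beta_0\delta_0}+\log\frac M{\beta_0}\big)/\varepsilon_0$.

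*Proof.* For $g:Y\to\mathbb R$ and $z\in I(Y)$, define
$$g_I(z)=\max\big\{\tau:z\in I(\{y:g(y)\ge\tau\})\big\}.$$
Then $g_I(z)\ge\tau$ exactly when $z\in I(\{g\ge\tau\})$. In particular, $z$ is $\Delta$-accurate if $q_I(z)\ge\max q_I-\Delta$. Monotonicity of $I$ gives
$$\|g_I-g'_I\|_\infty\le\|g-g'\|_\infty.\tag{1}$$
For an interval query, the superlevel sets of $g_I$ are intervals, so $g_I$ is quasi-concave for every $g$. Moreover, $g_I$ attains its maximum on the public set
$$Z=\{\min I(A):I(A)\ne\emptyset\}\subseteq I(Y).$$
Since $|Z|\le2^{|Y|}$, we have $\log^*|Z|\le L$.

For (b), the score $q_I$ has sensitivity 1 by (1). Apply Fact 7 on $Z$ for interval queries, and Fact 5 for finite queries.

For (a), put $q^j=Q(S_j,\cdot)$. On an interval query we run the optimizer of [NTY25]: choose a maximizer $z_j\in Z$ of each $q^j_I$, and apply Fact 6 to $z_1,\dots,z_t$. By (1), each $z_j$ satisfies $q_I(z_j)\ge\max q_I-2\alpha$. By quasi-concavity, so does every interior point.

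On a finite query, block $j$ votes for every $z$ with $q^j_I(z)\ge\max q^j_I-2\alpha$, and we apply Fact 5 to the vote counts. By (1), a maximizer of $q_I$ receives $t$ votes. Hence, with probability at least $1-\beta_0$, the selected $z$ receives at least one vote. By (1) again, it then satisfies $q_I(z)\ge\max q_I-4\alpha$.

In both cases a record affects at most one block, which gives privacy. ∎

### 3.2 Separating the Good Candidates

Given a set $U\subseteq Y$ that contains a good candidate, we now find $d+1$ subsets of $U$ such that each contains a good candidate and no halfspace splits them all. To do so, we build projective coordinates in which the good candidates do not all lie close to one hyperplane.

**Definition 5 (Frame).** A *frame* consists of a set $V\subseteq Y$ and affine functions $f=(f_0,\dots,f_k)$ on $\mathbb R^d$ with $f_0\equiv1$. Write
$$\varphi(y)=f(y)/\|f(y)\|_\infty\in[-1,1]^{k+1},$$
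and let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. A set $A\subseteq Y$ *supports* the frame if
$$e_i\in2^i\operatorname{sconv}\varphi(A\cap V)\qquad\text{for }i=0,\dots,k.$$

Set $\eta=1/((d+1)2^{d+1})$ and $M=(2/\eta+1)^{(d+1)^2}$, so that $\log M=O(d^3)$.

---

**Algorithm 1: Separate**

**Inputs:** A nonempty set $U\subseteq Y$ and access to a solver.

**Operation:**

1. Start with the frame $V=U$, $k=0$, $f_0\equiv1$.

2. For each coordinate $c=1,\dots,d$:

   (a) For $i=0,\dots,k$, obtain an answer $w_i$ to
   $$I_i(A)=\Big\{w:(e_i,w)\in2^i\operatorname{sconv}\big\{\big(\varphi(y),\,y_c/\|f(y)\|_\infty\big):y\in A\cap V\big\}\Big\}.$$
   Put $r(y)=y_c-\sum_iw_if_i(y)$ and $\rho(y)=r(y)/\|f(y)\|_\infty$.

   (b) Obtain an answer $s$ to the query $J$, where $J(A)$ consists of all $s\ge0$ satisfying both
   $$(e_i,0)\in2^i\operatorname{sconv}\{(\varphi(y),\rho(y)):y\in A\cap V,\ |\rho(y)|\le s\}\quad\text{for all }i\le k,\tag{2}$$
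   $$|\rho(y)|\ge s\quad\text{for some }y\in A\cap V.\tag{3}$$

   (c) If $s=0$, replace $V$ by $\{y\in V:r(y)=0\}$. Otherwise, append $f_{k+1}=r/s$ to the frame and increase $k$ by one.

3. Partition $V$ into *cells* according to the coordinate-wise value of $\lfloor\varphi(y)/\eta\rfloor$. Output an answer to
$$G(A)=\{(R_0,\dots,R_d):\text{each }R_i\text{ is a cell meeting }A,\text{ and no halfspace splits every }R_i\}.$$
A cell may appear more than once in a tuple.

---

**Lemma 2.** Separate makes at most $(d+1)(d+2)/2$ queries.

1. In every execution, each query is a valid interval or $M$-finite query. The output consists of nonempty subsets of $U$, and no halfspace splits all of them.
2. If $A_\tau$ meets $U$ and all answers are $\Delta$-accurate, then $A_{\tau-(2d+1)\Delta}$ meets every output set.

*Proof.* Iteration $c$ begins with $k\le c-1$, so it makes at most $c+1$ queries. This gives the count.

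The maps $I_i$, $J$ and $G$ are monotone and send $\emptyset$ to $\emptyset$. Each $I_i(A)$ is the intersection of a polytope with a line. Condition (2) defines a closed upward ray of values of $s$, or the empty set. Condition (3) defines a closed downward ray, or the empty set. Thus $I_i(A)$ and $J(A)$ are compact intervals when nonempty. There are at most $(2/\eta+1)^{d+1}$ cells, so $|G(Y)|\le M$.

A set supports the initial frame exactly when it meets $U$. We prove four implications, each for an arbitrary $A\subseteq Y$.

*(i) If $A$ supports the current frame, then every $I_i(A)$ is nonempty.* The polytope in the definition of $I_i(A)$ projects onto $2^i\operatorname{sconv}\varphi(A\cap V)$, which contains $e_i$.

*(ii) If $w_i\in I_i(A)$ for all $i$, then $J(A)$ is nonempty.* The linear map $(u,x)\mapsto(u,x-\sum_iw_iu_i)$ sends $(e_i,w_i)$ to $(e_i,0)$. It sends $(\varphi(y),y_c/\|f(y)\|_\infty)$ to $(\varphi(y),\rho(y))$. Hence $\max_{y\in A\cap V}|\rho(y)|$ belongs to $J(A)$.

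*(iii) If $s\in J(A)$, then $A$ supports the updated frame.* For $s=0$ this follows directly from (2).

Suppose that $s>0$. Let $k$ denote the old index, let $\varphi'$ be the new normalized map, and put $K=\operatorname{sconv}\varphi'(A\cap V)$. Whenever $|\rho(y)|\le s$, appending $f_{k+1}$ does not change the norm, so $\varphi'(y)=(\varphi(y),\rho(y)/s)$. Therefore (2) gives $e_i\in2^iK$ for $i\le k$.

For the point $y$ in (3), the new coordinate attains the norm. So $\varphi'(y)=(z,\pm1)$ with $\|z\|_\infty\le1$. Since $K$ is convex and symmetric,
$$\pm e_{k+1}=\varphi'(y)-\sum_{i\le k}z_ie_i\in\Big(1+\sum_{i\le k}2^i\Big)K=2^{k+1}K.$$

*(iv) If $A$ supports the final frame, then $G(A)$ is nonempty.* The vectors $\varphi(A\cap V)$ span $\mathbb R^{k+1}$. Choose $a_0,\dots,a_k\in A\cap V$ maximizing $|\det(\varphi(a_0),\dots,\varphi(a_k))|$. By Cramer's rule, every vector of $\varphi(A\cap V)$ is a combination of the $\varphi(a_j)$ with coefficients in $[-1,1]$.

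For $u\in\mathbb R^{k+1}$, the support condition therefore gives $|u_i|\le2^i(k+1)\max_j|\langle u,\varphi(a_j)\rangle|$. Summing over $i$ and using $k\le d$, we get
$$\max_j|\langle u,\varphi(a_j)\rangle|\ge\eta\|u\|_1.\tag{4}$$

After iteration $c$, the coordinate $y_c$ agrees on $V$ with a linear combination of the frame functions. This remains true as $V$ shrinks. Since $f_0\equiv1$, every halfspace therefore meets the final $V$ in a set of the form $\{y\in V:\langle u,\varphi(y)\rangle\ge0\}$.

If $u=0$, the halfspace splits no cell. Otherwise, let $j$ attain the maximum in (4). Every $y$ in the cell of $a_j$ satisfies
$$|\langle u,\varphi(y)-\varphi(a_j)\rangle|<\eta\|u\|_1\le|\langle u,\varphi(a_j)\rangle|,$$
so this cell is not split. The cells of $a_0,\dots,a_k$, padded by repetition, thus form a tuple in $G(A)$.

Answers always lie in the value of the query at $Y$. Applying (i)–(iv) with $A=Y$ shows inductively that all queries are valid, and proves Item 1.

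For Item 2, suppose that $A_\sigma$ supports the frame at the start of an iteration. By (i), $w_i\in I_i(A_{\sigma-\Delta})$ for every $i$. By (ii), $s\in J(A_{\sigma-2\Delta})$. By (iii), $A_{\sigma-2\Delta}$ supports the updated frame. Hence $A_{\tau-2d\Delta}$ supports the final frame, and by (iv) the output lies in $G(A_{\tau-(2d+1)\Delta})$. ∎

### 3.3 A Sampler That Surrounds a Candidate

Set
$$D=\lceil(d+1)\ln(2h)\rceil,\qquad \kappa=(2d+1)D+d=O(d^2\log h).$$

---

**Algorithm 2: Sample**

**Inputs:** Access to a solver.

**Operation:**

1. Let $U_0=Y$. For $j=1,\dots,D$, compute $(R_0,\dots,R_d)\leftarrow\mathrm{Separate}(U_{j-1})$. Set $U_j=R_i$ for a fresh uniform $i\in\{0,\dots,d\}$.

2. For $c=1,\dots,d$, obtain an answer $x_c$ to the interval query
$$P_c(A)=\{z_c:z\in\operatorname{conv}(A\cap U_D),\ (z_1,\dots,z_{c-1})=(x_1,\dots,x_{c-1})\}.$$

3. Output $x=(x_1,\dots,x_d)$.

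---

**Lemma 3.** Every execution of Sample makes valid queries and outputs $x\in\operatorname{conv}(U_D)$. If all answers are $\Delta$-accurate, then $x\in\operatorname{conv}(A_{\mathrm{opt}-\kappa\Delta})$.

*Proof.* The set $P_1(A)$ is nonempty when $A$ meets $U_D$. For $c<d$, if $x_c\in P_c(A)$ then $P_{c+1}(A)\neq\emptyset$. Finally, $x_d\in P_d(A)$ means that $x\in\operatorname{conv}(A\cap U_D)$. Taking $A=Y$ proves the first claim.

If all answers are accurate, Lemma 2 shows that $A_{\mathrm{opt}-(2d+1)D\Delta}$ meets $U_D$. Each of the last $d$ queries lowers the level by a further $\Delta$. ∎

The next lemma is the only place where we use the Helly property. It does not assume that the answers are accurate, and this will matter for privacy.

**Lemma 4.** There is a number $p\in(0,1/2]$, depending only on $d$ and $h$, with $\log(1/p)=O(d\log h)$ and the following property. For every dataset and either solver of Lemma 1, independent outputs $x^0,\dots,x^d$ of Sample satisfy
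$$\Pr\big[Y\cap\operatorname{conv}\{x^0,\dots,x^d\}\ne\emptyset\big]\ge p.$$

*Proof.* Let $\nu$ be the output distribution of Sample, which has finite support. Fix a halfspace $H$. It can split $U_j$ only if it splits $U_{j-1}$. Whatever tuple Separate returns, $H$ fails to split at least one of its $d+1$ entries. Hence
$$\Pr[H\text{ splits }U_D]\le\Big(\frac d{d+1}\Big)^D\le\frac1{2h}.\tag{5}$$

We claim that there is $y^*\in Y$ such that every halfspace containing $y^*$ has $\nu$-probability at least $1/(2h)$. Suppose not. Then each $y\in Y$ lies in a halfspace $H_y$ with $\nu(H_y)<1/(2h)$. The complements of these halfspaces are convex and have no common point in $Y$. By Fact 1, at most $h$ of the halfspaces cover $Y$. Their union has $\nu$-probability less than $1/2$.

On the other hand, by (5), with probability at least $1/2$ none of these halfspaces splits $U_D$. Since $U_D$ is a nonempty subset of $Y$, one of them then contains all of $U_D$. It also contains $x\in\operatorname{conv}(U_D)$. So the union has probability at least $1/2$, a contradiction.

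Now draw $\ell=\lceil C(d+1)\,2h\ln(2h)\rceil$ independent points from $\nu$. By Fact 3, with probability at least $1/2$ they meet every halfspace containing $y^*$. In that event $y^*$ lies in their convex hull, and by Carathéodory's theorem it lies in the hull of $d+1$ of them. A union bound gives
$$\binom{\ell}{d+1}\Pr\big[y^*\in\operatorname{conv}\{x^0,\dots,x^d\}\big]\ge\frac12.$$
Take $p=1/\big(2\binom{\ell}{d+1}\big)$, and note that $\binom{\ell}{d+1}\le(e\ell/(d+1))^{d+1}=h^{O(d)}$. ∎

### 3.4 The Optimizer

Together, $d+1$ executions of Sample make at most
$$T=(d+1)\big(D(d+1)(d+2)/2+d\big)=O(d^4\log h)$$
queries.

---

**Algorithm 3: HellyConcave**

**Parameters:** $\varepsilon,\delta,\beta\in(0,1)$, and in version (a) also $\alpha>0$. Set
$$\beta_0=\frac{\beta p}T,\qquad\delta_1=\frac{\varepsilon\delta p}3,\qquad\delta_0=\frac{\delta_1}{2T},\qquad\varepsilon_0=\frac{\varepsilon}{6\sqrt{2T\ln(2/\delta_1)}}.$$

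**Inputs:** A dataset $S\in\mathcal U^n$ and a score $Q$.

**Operation:**

1. Choose the solver.
   - *Version (a):* let $t$ be the least integer allowed by Lemma 1(a), where $n\ge t$. Draw $t$ random disjoint blocks of size $\lfloor n/t\rfloor$, and use that solver with these blocks throughout.
   - *Version (b), for $Q$ of sensitivity 1:* use the solver of Lemma 1(b).
2. Run Sample independently $d+1$ times, obtaining $x^0,\dots,x^d$.
3. If $Y\cap\operatorname{conv}\{x^0,\dots,x^d\}$ is nonempty, output only its lexicographically first point $\hat y$. Otherwise, return to Step 2.

---

**Theorem 6 (Restatement of Theorems 1 and 2).** Let $\Lambda=d\log h+\log(1/(\beta\delta\varepsilon))$.

1. **Privacy:** Both versions of HellyConcave halt with probability one and are $(\varepsilon,\delta)$-differentially private.

2. **Accuracy of version (a):** The number of blocks is
$$t=O\Big(\frac{d^2\sqrt{\Lambda\log h}}{\varepsilon}\big(L(\Lambda+\log L)^2+d^3\big)\Big).$$
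If $(S,Q)$ can be $(\alpha,\beta',m)$-approximated and $n\ge tm$, then $\hat y\in\operatorname{conv}(A_{\mathrm{opt}-\Gamma})$ with probability at least $1-\beta-t\beta'$, where $\Gamma=4\kappa\alpha=O(\alpha d^2\log h)$.

3. **Accuracy of version (b):** We have $\hat y\in\operatorname{conv}(A_{\mathrm{opt}-\Gamma})$ with probability at least $1-\beta$, where
$$\Gamma=O\Big(\frac{d^4\log^{1.5}h\,\sqrt\Lambda}{\varepsilon}\big(2^{O(L)}\Lambda+d^3\big)\Big).$$

In Items 2 and 3, if $Q(S,\cdot)$ is quasi-concave, the stated event implies that $\hat y$ has error at most $\Gamma$.

*Proof.* In version (a), condition on the index sets of the blocks, which are independent of the data. Call one pass through Steps 2 and 3 a *trial*. The trials are independent and identically distributed.

For $E\subseteq Y$, let $b_S(E)$ be the probability that a trial halts with output in $E$. By Lemma 4, $b_S(Y)\ge p$ for every $S$. So the algorithm halts with probability one, and
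$$\Pr[\hat y\in E]=b_S(E)/b_S(Y).$$

**Privacy:** Each query is determined by earlier answers and by data-independent coins. By Fact 4, a trial is $(\varepsilon/3,\delta_1)$-differentially private. For neighbors $S,S'$, using $b_S(Y)\ge p$, we get
$$b_{S'}(Y)\le e^{\varepsilon/3}b_S(Y)+\delta_1\le(e^{\varepsilon/3}+\varepsilon/3)\,b_S(Y)\le e^{2\varepsilon/3}b_S(Y).$$
Consequently,
$$\frac{b_S(E)}{b_S(Y)}\le\frac{e^{\varepsilon/3}b_{S'}(E)+\delta_1}{b_S(Y)}\le e^\varepsilon\frac{b_{S'}(E)}{b_{S'}(Y)}+\delta.$$
Averaging over the blocks preserves this inequality.

**Accuracy:** Suppose that the solver is $(\Delta,\beta_0)$-accurate on $S$, and let $E=Y\setminus\operatorname{conv}(A_{\mathrm{opt}-\kappa\Delta})$. By Lemma 3, a trial outputs a point of $E$ only if some answer is inaccurate. Thus
$$\Pr[\hat y\in E]\le T\beta_0/p=\beta.$$
In version (a), all blocks are $\alpha$-approximations except with probability $t\beta'$, and then $\Delta=4\alpha$. In version (b), $\Delta$ is given by Lemma 1(b). The bounds on $t$ and $\Gamma=\kappa\Delta$ follow by substituting
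$$\log M=O(d^3),\qquad\log\frac1{\beta_0\delta_0}=O(\Lambda),\qquad\frac1{\varepsilon_0}=O\Big(\frac{d^2\sqrt{\Lambda\log h}}\varepsilon\Big).$$
The last assertion holds because $\hat y\in Y$. ∎

## 4 A Lower Bound for Every Domain

As in the formal definition and accuracy guarantee of [NTY25], approximation is a promise on the input pair $(S,Q)$. Privacy must hold on all inputs.

**Definition 6.** A pair $(S,Q)$ is *admissible* if $Q(S,\cdot)$ is quasi-concave and $(S,Q)$ can be $(\alpha,\beta,m_2(\alpha,\beta))$-approximated for all $\alpha,\beta\in(0,1)$.

Let $n^*(Y)$ be the least $n$ with the following property. For every $\mathcal U$ and $Q$, some $(1/5,1/(50n^2))$-differentially private algorithm $\mathcal U^n\to Y$ has error at most $1/4$, with probability at least $3/4$, whenever $(S,Q)$ is admissible.

Let $W\subseteq Y$ be a hole of size $h$. Take the records to be subsets of $W$, and let $Q_W(S,y)$ be the fraction of records that contain $y$. Every $B\subseteq W$ satisfies $Y\cap\operatorname{conv}(B)=B$. Every positive superlevel set of $Q_W(S,\cdot)$ is such a $B$, so $Q_W(S,\cdot)$ is quasi-concave for every $S$.

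Optimizing $Q_W$ is the private selection problem, for which logarithmic lower bounds are known [BU17, SU17]. We need hard instances that are also approximated by subsamples of size independent of $h$, so we use nested records. An argument that deletes the records of one level at a time also appears in [ST26].

**Lemma 5.** Suppose that $h\ge4\cdot32^n$ and that $\mathcal A$ is $(1,\delta)$-differentially private, with $\delta\le1/(10n)$. Then there is a dataset $B_1\supseteq\dots\supseteq B_n$ on which $\mathcal A$ has error $1$ for $Q_W$ with probability more than $1/2$.

*Proof.* Give each $w\in W$ an independent level $\lambda(w)\in\{0,\dots,n\}$, with $\Pr[\lambda(w)=i]$ proportional to $32^{-i}$. Put $\lambda=-1$ outside $W$. Let $B_i=\{w:\lambda(w)\ge i\}$ and $S=(B_1,\dots,B_n)$. Then $Q_W(S,w)=\lambda(w)/n$ on $W$. Write $\pi_i=\Pr[\lambda(\mathcal A(S))=i]$, where the probability includes the choice of levels.

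Fix $i\in[n]$, and obtain $S'$ from $S$ by replacing $B_i$ with $\emptyset$. The dataset $S'$ determines the levels, except that it does not distinguish level $i-1$ from level $i$. Conditioned on $S'$ and $\mathcal A(S')$, each point in these two levels is 32 times as likely to be in the lower one. Hence
$$\Pr[\lambda(\mathcal A(S'))=i]=\tfrac1{32}\Pr[\lambda(\mathcal A(S'))=i-1].$$
Apply privacy in both directions for each fixed $\lambda$, and then average. This gives
$$\pi_i\le\tfrac e{32}(e\,\pi_{i-1}+\delta)+\delta\le\tfrac14\pi_{i-1}+2\delta.$$
Summing over $i$, the output has positive score with probability at most $1/4+2n\delta\le0.45$.

Each point of $W$ has level $n$ with probability at least $\frac{31}{32}32^{-n}$. So the maximum score is $1$, except with probability at most $e^{-31/8}<0.05$. The error is therefore $1$ with probability more than $1/2$, and the same holds for some fixed choice of levels. ∎

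For $h\ge128$, applying the lemma to $nQ_W$ with $n=\lfloor\log_{32}(h/4)\rfloor$ shows that sensitivity-1 scores also require error $\Omega(\log h)$.

*Proof of Theorem 3.* **Lower bound.** On a nested dataset, the records containing a given $y$ form a prefix. Prefixes have VC dimension at most one, so $(S,Q_W)$ is admissible by Fact 2. Lemma 5 gives $n^*(Y)>\log_{32}(h/4)$.

Next, choose a linear functional $\psi$ that is injective on $Y$. Take the records to be points of $Y$, and set
$$Q(S,y)=\frac1{|S|}\min\big\{\#\{s\in S:\psi(s)\le\psi(y)\},\ \#\{s\in S:\psi(s)\ge\psi(y)\}\big\}.$$
This score is quasi-concave. Rays on the line have VC dimension two, so every pair $(S,Q)$ is admissible. The maximum score is at least $1/2$. An output with error at most $1/4$ is therefore an interior point in the order induced by $\psi$. Fact 6 gives $n^*(Y)=\Omega(\log^*|Y|)$.

**Upper bound.** Use version (a) of HellyConcave with $\varepsilon=1/5$, $\delta=1/(50n^2)$, $\alpha=1/(16\kappa)$, $\beta=1/8$ and $\beta'=1/(8t)$. Then $\Lambda=O(d\log h+\log n)$. Up to factors polylogarithmic in $n$, $d$, $\log h$ and $L$,
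$$t=O(d^{5.5}\log^3h\cdot L)\qquad\text{and}\qquad m_2(\alpha,\beta')=O(d^4\log^2h).$$
Hence $n\ge t\cdot m_2(\alpha,\beta')$ holds for some $n=\tilde O(d^{9.5}\log^5h\cdot L)$, and Theorem 6 applies. ∎

## 5 Applications

### 5.1 Privately Solving Integer Feasibility Problems

**Theorem 7 (Restatement of Theorem 4).** Let $Y=\{-N,\dots,N\}^d$ with $N\ge2$, and let $\alpha,\beta,\varepsilon,\delta\in(0,1)$. There are $(\varepsilon,\delta)$-differentially private algorithms that receive $n$ convex sets and output $\hat y\in Y$. Whenever the sets have a common point in $Y$, the following hold with probability at least $1-\beta$.

1. For arbitrary convex sets, $\hat y$ lies in all but $\mathrm{poly}\big(d,\log\frac1{\beta\delta\varepsilon}\big)\cdot2^{O(\log^*N)}/\varepsilon$ of them.
2. For halfspaces, $\hat y$ lies in at least $(1-\alpha)n$ of them, provided that $n\ge n_{\min}$, where
$$n_{\min}=\tilde O\Big(\mathrm{poly}\big(d,\log\tfrac1{\beta\delta}\big)\cdot\frac{\log^*N}{\varepsilon\alpha^2}\Big).$$

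*Proof.* By Fact 1, $\log h\le d$. Also, $L\le\log^*(N+d)+O(1)$.

We use the observation behind the $cdepth$ function of [KMST20]. Suppose that $\hat y$ lies in the convex hull of points that each violate at most $v$ constraints. By Carathéodory's theorem, it lies in the hull of at most $d+1$ of them. A convex constraint satisfied by all of these points is satisfied by $\hat y$. Hence $\hat y$ violates at most $(d+1)v$ constraints.

For Item 1, let $Q(S,y)$ be the number of sets containing $y$. This score has sensitivity 1, and $\mathrm{opt}=n$. By Item 3 of Theorem 6, version (b) returns a point that violates at most $(d+1)\Gamma$ constraints.

For Item 2, let $Q(S,y)$ be the fraction of halfspaces containing $y$. The sets $\{H:y\in H\}$, indexed by $y$, form a family of VC dimension $v=O(d)$ (see [NTY25, Appendix B]). Run version (a) with approximation parameter $\alpha'=\alpha/(4\kappa(d+1))$ and confidence parameter $\beta/2$. Take $n_{\min}=t\cdot m_v(\alpha',\beta/(2t))$, which has the stated order. By Fact 2 and Theorem 6, with probability at least $1-\beta$ the output lies in the hull of points that each violate at most $\alpha n/(d+1)$ constraints. ∎

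### 5.2 Three Planar Domains

*Proof of Theorem 5.* For $[N]^2$ we have $h\le4$ by Fact 1, so Theorem 3 gives Item 1.

Balogh, González-Aguilar and Salazar [BGS13, Theorem 2] proved that the largest hole among $r$ uniform points in a square has size $\Theta(\log r/\log\log r)$ with probability $1-o(1)$. Thus $\log h=\Theta(\log\log N)$, and Theorem 3 gives Item 2.

For Item 3, put $x_i=3N^2i+i^2$ and $W=\{(x_i,x_{N+1-i}):i\in[N]\}$. Writing $a=2i-N-1$, we have
$$x_i-x_{N+1-i}=a(3N^2+N+1),\qquad x_i+x_{N+1-i}=3N^2(N+1)+\frac{(N+1)^2+a^2}2.$$
So $W$ lies on a parabola and is in convex position.

On $\operatorname{conv}(W)$, the sum of the coordinates exceeds $3N^2(N+1)$ by an amount in $(0,2N^2]$. For a point $(x_i,x_j)$, this excess is negative if $i+j\le N$, and is more than $3N^2$ if $i+j\ge N+2$. Hence $W$ is a hole of size $N$, and Theorem 3 gives $n^*(Y)=\Omega(\log N)$.

For the upper bound, apply the voting procedure in the proof of Lemma 1(a) to the query $I(A)=A$, with $\alpha=1/16$ and $\beta_0=1/8$. It uses $t=O(\log N)$ blocks, each of size $m_2(1/16,1/(8t))=O(\log t)$. ∎
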